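# Sharp Runtime Analysis of Evolutionary Neural Architecture Search with Arbitrary Mutation Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

The first runtime analysis of evolutionary neural architecture search (ENAS), by Lv, Qian and Sun, showed that the (1+1)-ENAS algorithm solves the classification problem UNIFORM in expected time $\Theta(n)$ with either local or global mutation. This work determines the runtime for every distribution of the number $K$ of operations in a mutation. We prove that the expected runtime is $\Theta(n/\mathbb E[\min\{\sqrt K,n\}])$, with absolute implied constants. For every fixed distribution with linear runtime, we also obtain the exact leading constant and the limit law of the runtime, in terms of the stationary distributions of three explicit Markov chains. The constant lies between $2.62$ and $2.71$ for local mutation, and between $1.65$ and $2.44$ for global mutation. Hence the two operators, previously regarded as equivalent on UNIFORM, differ by a linear number of generations.

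## 1 Introduction

Neural architecture search automates the design of neural networks [Elsken *et al.*, 2019]. Its evolutionary variant, ENAS, repeatedly mutates architectures and keeps the more accurate ones. Since each fitness evaluation requires training a network, the number of evaluations is the main cost, and even a constant factor matters when choosing an operator.

Runtime analysis studies this number rigorously. Following the analysis of neuroevolution by Fischer *et al.* [2023], Lv *et al.* [2024a] introduced the problem UNIFORM and analyzed the (1+1)-ENAS algorithm on it. Their local mutation applies $K=1$ elementary operation, and their global mutation applies $K$ operations with $K-1\sim Pois(1)$. Both need $\Theta(n)$ generations, from which the authors concluded that the operators are equivalent on this problem. Later work turned to populations [Lv *et al.*, 2024b] and multiclass classification [Lv *et al.*, 2025].

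The known bounds, however, cannot tell which operator is faster. The proofs of Lv *et al.* [2024a] place the expected runtime between $3n/4$ and $9n$ for local mutation, and between $n/5$ and $15n$ for global mutation. We know of no sharper bounds for this algorithm on UNIFORM, and of none for other distributions of $K$.

More is known for classical evolutionary algorithms (EAs). Doerr *et al.* [2024] found the leading constant of the (1+1)-EA on linear functions for a broad class of mutation-strength distributions. Heavy-tailed mutation [Doerr *et al.*, 2017] is known to help in unbounded integer spaces [Harder *et al.*, 2023]. These results do not apply to UNIFORM. Here an operation can move a block from one type to another, and the search spends linear time near boundaries where the selection rule changes. We handle these boundaries with two ideas from queueing theory: fluid limits [Dai, 1995] and averaging over induced chains [Fayolle *et al.*, 1995].

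Our contributions are the following.

- We determine the order of the expected runtime for every distribution of $K$, even one depending on $n$ (Theorem 1).
- We derive the leading constant and the limit law for every fixed distribution with linear runtime (Theorem 2).
- We bound the constants of local and global mutation and prove that global mutation is strictly faster (Theorems 3 and 4).

## 2 Preliminaries

This section recalls the problem and the algorithm. We write $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$, $\mathbf 1=(1,1,1)$ and $\mathbb E[Y;\mathcal F]=\mathbb E[Y1_{\mathcal F}]$. Vectors are compared coordinatewise, and $\|\cdot\|$ is the maximum norm. The *drift* of a quantity is its expected change in one generation, and $T$ is the number of generations until an optimum is found.

### 2.1 Neural Architecture and Fitness

Let $n=4m\ge8$. UNIFORM cuts the unit disk into $n$ labeled triangles and $n$ labeled circular segments. An architecture is a triple $X=(A,B,C)$ of nonnegative integers, counting its blocks of three types. We use the fitness function of Lv *et al.* [2024a, Lemma 1]:

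$$f(X)=\tfrac1\pi\big((2m+i)\,a_{\rm tri}+(m+j)\,a_{\rm seg}\big),$$

where $a_{\rm tri}=\frac12\sin\frac{2\pi}n$, $a_{\rm seg}=\frac\pi n-a_{\rm tri}$, and

$$i=\min\{B+C,2m\},\qquad j=\min\{A+\min\{B,m\},3m\}-(\min\{B-m,m-C\})^+ .$$

As noted there, $0\le j\le3m$ and $3m\,a_{\rm seg}<a_{\rm tri}$. Thus $f$ orders solutions lexicographically by $(i,j)$, and the optima have $(i,j)=(2m,3m)$.

### 2.2 ENAS Algorithm

The three initial counts are independent and uniform on $\{0,\dots,m\}$, as in [Lv *et al.*, 2024a]. Each generation draws an integer $K\ge1$ and applies a *word* of $K$ independent operations to the parent. Each operation is one of the following.

- Add a block of a given type, with probability $1/9$ per type.
- Remove a block of a given type, with probability $1/9$ per type.
- Modify a block of one type into another, with probability $1/18$ per ordered pair.

We write these as $+A$, $-A$, $A\to B$, and so on. An operation that takes a block from an empty type *fails* and does nothing (see [Lv *et al.*, 2025, Definition 2.1]). The offspring $M(X)$ replaces $X$ if its fitness is at least $f(X)$.

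Let $W_k$ be the displacement that the first $k$ operations would cause if none failed. Put

$$\Delta=W_K,\qquad r=\max_{k\le K}\|W_k\|,\qquad \varepsilon=\mathbb E[18^{-K}].$$

Lemma 1 controls failures through the standard monotone coupling of particle systems.

**Lemma 1.**

(a) *For a fixed word, $X\le X'$ implies $M(X)\le M(X')$.*

(b) *If $l\ge0$ is an integer and $W_k\ge-l\mathbf 1$ for all $k\le K$, then $\Delta-2l\mathbf 1\le M(X)-X\le\Delta+l\mathbf 1$. In particular, every solution visited during a mutation is within distance $3r$ of $X$.*

(c) $\mathbb E[r\mid K]\le4\sqrt{K/3}$.

(d) *Any solution obtainable from $X$ by one successful operation equals $M(X)$ with probability at least $\varepsilon$.*

*Proof.* An operation acts differently on $X\le X'$ only if its source type is empty in $X$ and nonempty in $X'$. In that case the order is preserved, and the difference between the total block counts does not grow. This proves (a). For (b), take $X'=X+l\mathbf 1$. No operation fails for $X'$, and $0\le M(X')-M(X)\le3l\mathbf 1$.

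Each coordinate of $W_k$ is a martingale with variance $4k/9$. Doob's inequality gives $\mathbb E[r^2\mid K]\le16K/3$, which implies (c).

For (d), let all $K$ operations act on one block. They can add it and then modify it, modify it and then remove it, or only modify it. A triangle has a walk of every positive length between two distinct vertices, so some word of length $K$ has the required effect. This word has conditional probability at least $18^{-K}$. ∎

## 3 Constructing the Limiting Dynamics

We first partition the solution space according to the selection rule. We then define the chains that describe the search near the boundaries of the parts, and relate them to the rescaled algorithm.

### 3.1 Solution Space Partition

Put $S=B+C$, $x=B-m$, $y=C-m$ and $s=x+y$. We use the two phases of Lv *et al.* [2024a].

In *Phase 1* we have $s<0$, and the distance to the end of the phase is $d_1=-s$. If $A\le2m$, then $j=A+m-|x|$.

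In *Phase 2* we have $s\ge0$, and the distance is

$$d_2=3m-j=(2m-A+x^-)^++y^- .$$

If $A\le2m$, then $j=m+F$, where $F=A-x^--y^-$.

Neither distance increases during its phase, and a suitable addition always reduces it by one. By Lemma 1(d), each generation therefore reduces the current distance with probability at least $\varepsilon$.

For the rest of this section, fix the distribution of $K$ and assume $\mathbb E\sqrt K<\infty$, so that $\mathbb E r<\infty$. With $\Delta_S=\Delta_B+\Delta_C$, define

$$g=\mathbb E[\Delta_S^+],\qquad h=\mathbb E[\Delta_A^+],\qquad (p,q,-q)=\mathbb E[\Delta;\ \Delta_S=0,\ \Delta_A+\Delta_B\ge0],\qquad \gamma=\tfrac13-\tfrac pg .$$

The law of $\Delta$ is invariant under negation and under permutations of the coordinates. Conditioning on the effect of each operation on $A$ and $B$ gives

$$\mathbb E[\Delta_C\mid\Delta_A,\Delta_B]=-\tfrac13(\Delta_A+\Delta_B).\tag{1}$$

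These facts imply

$$\begin{aligned}\mathbb E[\Delta;\Delta_S>0]&=g\,(-\tfrac13,\tfrac12,\tfrac12),\\ \mathbb E[\Delta;\Delta_A+\Delta_B\ge0]&=g\,(\tfrac12,\tfrac12,-\tfrac13),\\ \mathbb E[\Delta;\Delta_A\ge0]&=h\,(1,-\tfrac14,-\tfrac14).\end{aligned}\tag{2}$$

### 3.2 Boundary Chains

**Definition 1 (Boundary Chains).** The following processes use the same words as the algorithm and record all three coordinates. Their steps depend only on the word and on the indicated state $Z$.

- The *floor chain* has $Z=A\ge0$. Only operations that take a block from an empty $A$ fail. The resulting displacement $D$ is accepted if $D_S>0$, or if $D_S=0$ and $D_A+D_B\ge0$.
- The *edge chain* has $Z=x\in\mathbb Z$. No operation fails. A move is accepted if $A-x^-$ does not decrease.
- The *corner chain* has $Z=(x,y)\in\mathbb Z^2$ with $s\ge0$. No operation fails. A move is accepted if it keeps $s\ge0$ and does not decrease $F$.

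These chains do not depend on $n$. They are irreducible by Lemma 1(d): use $+A$ and $A\to B$ for the first, and $+B$, $+C$, $B\to A$, $C\to A$ for the others. A *mirrored* chain is obtained by exchanging $B$ and $C$.

We will show that the edge and corner chains are positive recurrent. Let $v_1$ and $v_2$ be their respective stationary drifts of $A$. If $\gamma>0$, the floor chain is positive recurrent too, and we write its stationary drifts of $B$ and $C$ as $g_0/2+q_0$ and $g_0/2-q_0$.

Any function of $Z$ with integrable increments has stationary drift zero, by truncation and dominated convergence. Applying this to $x^-$ and $y^-$ shows that $v_1,v_2\ge\varepsilon$.

### 3.3 Fluid Paths

Consider a boundary chain, or one phase of the algorithm stopped at its end. Start it from points for which $(A,x,y)/m$ converges, divide time and space by $m$, and interpolate linearly. The steps are bounded by independent copies of $3r$. By the strong law of large numbers, the rescaled paths are tight and all subsequential limits are Lipschitz. We call these limits *fluid paths*. We keep the same letters for rescaled coordinates, so that $B=1+x$ and $C=1+y$, and a prime denotes the time derivative.

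Let $U$ be a relatively open subset of the rescaled state space. A drift bound *holds on $U$* if it holds up to $o(1)$, uniformly on each compact subset of $U$. Two processes *agree on $U$* if, for each such subset, there is an $\eta>0$ such that they make the same step from that subset whenever $r\le\eta m$. Their drifts then differ by $o(1)$.

The next lemma states the form of the fluid method that we need. Its proof is in the Appendix.

**Lemma 2.**

(a) *Let $\Phi$ be a Lipschitz, positively homogeneous function of $(A,x,y)$. Suppose that $\Phi$ plus some bounded function has drift at least $c$ on $U$. Then almost surely $\Phi'\ge c$ at almost every time at which the fluid path is in $U$.*

(b) *Suppose that, for some $t_0$, all fluid paths of a boundary chain with $\|Z(0)\|=1$ have $Z(t_0)=0$. Then $Z$ is positive recurrent. If a process agrees with this chain on $U$, then almost surely its fluid path moves with the stationary drift of the chain on every time interval spent in $U\cap\{Z=0\}$.*

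We will also use the fact that a Lipschitz function has derivative zero almost everywhere on each of its level sets.

## 4 Runtime Analysis

In this section, we first treat arbitrary distributions of $K$, and then compare local and global mutation.

### 4.1 Arbitrary Mutation Strength

Theorem 1 gives the order of the expected runtime, and Theorem 2 gives its leading term.

**Theorem 1.** *There is an absolute constant $c$ such that, for every $n$ and every distribution of $K$, the (1+1)-ENAS algorithm on UNIFORM satisfies*

$$\frac{n}{56\rho}\le\mathbb E[T]\le\frac{cn}{\rho},\qquad\text{where }\rho=\mathbb E[\min\{\sqrt K,n\}].$$

*The upper bound holds from every initial solution.*

For example, $K-1\sim Pois(\lambda)$ gives $\Theta(1+n/\sqrt{1+\lambda})$, uniformly in $\lambda$. The power law $P(K=k)\propto k^{-\beta}$ gives $\Theta(n)$ for $\beta>3/2$, $\Theta(n/\log n)$ for $\beta=3/2$, and $\Theta(n^{2\beta-2})$ for $1<\beta<3/2$. By monotone convergence, a fixed distribution has linear expected runtime exactly when $\mathbb E\sqrt K<\infty$.

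To state the leading term, write the rescaled initial solution as $(\alpha,1-u_B,1-u_C)$. Let

$$\sigma=u_B+u_C,\qquad\sigma_1=\min\{\sigma,\alpha/\gamma\},\qquad\sigma_0=\sigma-\sigma_1 .$$

We will see that $\gamma\ge0$. If $\gamma=0$, take $\sigma_1=\sigma$ and omit everything involving $g_0$ and $q_0$. Starting from $b=1-u_B$, follow

$$b'=g/2+q\operatorname{sgn}(1-b)\ \text{ for time }\sigma_1/g,\qquad\text{then}\qquad b'=g_0/2+q_0\operatorname{sgn}(1-b)\ \text{ for time }\sigma_0/g_0 .$$

These speeds turn out to be positive. Let $\delta$ be the final value of $|b-1|$, and put

$$\tau=\frac{\sigma_1}{g}+\frac{\sigma_0}{g_0}+\frac{2\delta}{g}+\frac{\delta}{v_1}+\frac{2-\alpha+\gamma\sigma_1-2\delta}{v_2}.\tag{3}$$

**Theorem 2.** *Fix a distribution of $K$ with $\mathbb E\sqrt K<\infty$, and let $\alpha,u_B,u_C$ be independent and uniform on $(0,1)$. Then $\tau$ is well defined, $T/n$ converges in distribution to $\tau/4$, and*

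$$\mathbb E[T]=(\kappa+o(1))\,n,\qquad\text{where }\kappa=\mathbb E[\tau]/4 .$$

The idea behind Theorem 1 is that $k$ operations move a solution by about $\sqrt k$, and do so in a useful direction with constant probability.

*Proof of Theorem 1.* A generation reduces $d_1$ by at most $\min\{6r,n\}$, whose mean is at most $14\rho$ by Lemma 1. The initial mean of $d_1$ is $n/4$. Additive drift [He and Yao, 2001] gives $\mathbb E[T]\ge n/(56\rho)$.

For the upper bound, call a generation *successful* if it reduces the current distance $d$ by at least $\min\{d,\sqrt K\}$. Condition on $K=k$, put $l=\lceil\sqrt k\rceil$, and consider the event

$$W_t\ge-l\mathbf 1\ \text{ for all }t\le k,\qquad W_k\ge3l\mathbf 1 .$$

The covariance of one operation is nondegenerate, and Brownian motion stays in any tube around a straight path with positive probability. By Donsker's theorem, the probability of the event is therefore bounded away from zero for all $k\ge k_0$, where $k_0$ is absolute. On this event Lemma 1(b) gives $M(X)\ge X+l\mathbf 1$, so the generation is successful by the formulas for $d_1$ and $d_2$. For $k<k_0$, a word of $k$ suitable additions is successful and has probability $9^{-k}$. Thus the success probability is at least an absolute constant $c_0>0$, for every $k$ and every non-optimal parent.

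Give each successful generation the reward $\min\{\sqrt K,n\}$. Given the past, a generation earns at least $c_0\rho$ in expectation. In one phase, the generations before the last earn at most the initial distance, which is at most $n$, and the last earns at most $n$. Hence each phase has expected length at most $2n/(c_0\rho)$. ∎

For Theorem 2, we show that the fluid path is unique and passes through five stages, whose durations are the five terms of Eq. (3). The main task is to show that it cannot stick to any other boundary. In Phase 1 this follows from Lemma 3, which holds whatever is done with moves that leave $S$ unchanged.

**Lemma 3.** *Suppose that operations taking a block from $B$ or $C$ never fail. Accept the displacement $D$ if $D_S>0$, reject it if $D_S<0$, and use an arbitrary rule if $D_S=0$.*

(a) *If no operation fails, the drift of $A$ is at most $0$.*

(b) *Whether or not operations on $A$ can fail, the drifts of $B+A/4$ and $C+A/4$ are at least $\varepsilon/2$.*

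*Proof.* Condition on $K=k$ throughout.

(a) The effects of the operations on $S$ are independent and uniform on $\{-1,0,1\}$. Write $Y_k$ for the sum of $k$ such variables. Let $N$ count the operations whose effect is $0$ or $-1$. Summing over positions gives

$$\mathbb E[Y_k^+]=\tfrac k3P(Y_{k-1}\in\{0,1\})=\mathbb E[N;\Delta_S=0].\tag{4}$$

Given these effects, each of the $N$ operations raises $A$ with probability $1/3$, and no other operation raises $A$. Hence $\mathbb E[\Delta_A^+;\Delta_S=0]\le\frac13\mathbb E[Y_k^+]$. By Eq. (2), the moves with $\Delta_S>0$ contribute $-\frac13\mathbb E[Y_k^+]$ to the drift. This proves (a).

(b) Condition also on whether each operation raises $A$, attempts to lower $A$, or does not involve $A$. This determines all failures and the value $a=D_A$. The effects on $S$ remain independent:

- a raising operation has effect $-1$ or $0$, with equal probabilities;
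- a successful lowering operation has effect $0$ or $1$, with equal probabilities;
- an operation not involving $A$ has effect $1$, $-1$ or $0$, with probabilities $\frac25,\frac25,\frac15$. In the last case it is a *swap*, $B\to C$ or $C\to B$.

Thus $D_S+a/2$ has mean zero. By the symmetry between $B$ and $C$, so does $G=D_B+a/4$. Let $w$ be the number of swaps and $\ell$ the number of operations that lower $S$.

Let $Y$ be the effect of one operation that does not fail. Its covariance with $1_{\{D_S>0\}}$ is $\frac12P(Y\text{ takes its lower value},\,D_S=0)$ in the first two cases. In the third case it is $2P(Y=0,D_S=0)+P(Y=-1,D_S=0)$. Summing gives

$$\mathbb E[G;D_S>0]=\tfrac12\mathbb E[D_S+\tfrac a2;D_S>0]\ge\mathbb E[w+\tfrac\ell4;D_S=0].\tag{5}$$

When $D_S=0$, exactly $\ell$ operations raise $S$. The same computation with signs reversed therefore gives the same lower bound for $\mathbb E[-G;D_S<0]$.

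Now condition on all effects on $S$, and suppose $D_S=0$. Then $D_B=(D_B-D_C)/2$ is a sum of $w$ random signs plus half a sum of $2\ell$ random signs, all independent. Grouping the latter in pairs gives $\mathbb E|D_B|\le w+\ell/2$. So $D_B^+$ and $D_B^-$ each have conditional mean at most $w/2+\ell/4$.

Let $\chi$ indicate acceptance. If $a\ge0$, then $G\chi\ge-D_B^-$, and Eq. (5) yields

$$\mathbb E[G\chi]\ge\tfrac12\mathbb E[w;D_S=0].$$

If $a<0$, the same bound follows from $\mathbb E[G\chi]=\mathbb E[-G(1-\chi)]$ and $-G(1-\chi)\ge-D_B^+$. Finally, remove the conditioning. With probability at least $\varepsilon$ the word consists only of swaps, so the drift is at least $\varepsilon/2$. The argument for $C$ is identical. ∎

*Proof of Theorem 2.* Fix $(\alpha,u_B,u_C)\in(0,1)^3$, and take initial solutions whose rescalings converge to $(\alpha,1-u_B,1-u_C)$.

**Phase 1.** We work in the region $\{A<2,\ B>0,\ C>0,\ s<0\}$. Lemmas 2(a) and 3(a) give $A'\le0$ where $A>0$, so $A$ is nonincreasing. Lemma 3(b) then gives $B',C'\ge\varepsilon/2$. Hence the path leaves the region only when $s=0$, and it has $B=1$ at most once.

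Where $A>0$ and $B\ne1$, Eq. (2) and the definitions of $p$ and $q$ give the velocity

$$(-\gamma g,\ g/2\pm q,\ g/2\mp q),$$

with the upper signs for $B<1$. Lemma 3 shows that $\gamma\ge0$ and $|q|<g/2$. If $\gamma=0$, then $A$ stays positive.

If $\gamma>0$, the fluid paths of the floor chain have $A'=-\gamma g$ where $A>0$, so Lemma 2(b) applies. The algorithm agrees with the floor chain where $B<1$, and with the mirrored chain where $B>1$. Once $A$ reaches $0$, the velocity is therefore $(0,\ g_0/2\pm q_0,\ g_0/2\mp q_0)$. Lemma 3(b) shows that $|q_0|<g_0/2$.

Thus $s$ reaches $0$ at time $\sigma_1/g+\sigma_0/g_0$. At that time $A=\alpha-\gamma\sigma_1<1$ and $(x,y)=\pm(-\delta,\delta)$.

We also need $\delta\le1/2$. Given $D_A$ and $D_S=0$, the variable $D_B$ is symmetric, so $q,q_0\ge0$. Consequently $B$ receives at least half of the growth of $S$ while $B<1$, and at most half afterwards. If $B$ ends below $1$, then $\delta\le u_B-\sigma/2\le1/2$. Otherwise at most one unit of growth remains when $B=1$, and again $\delta\le1/2$.

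At rescaled time $\eta$ before $s$ reaches $0$, the actual distance is $O(\eta m)$ with probability tending to one. The expected remaining time is then $O(\eta m/\varepsilon)$, and by Wald's identity so is the expected remaining displacement. Letting $\eta\to0$ shows that the rescaled length and endpoint of Phase 1 converge in probability to the values above. By the strong Markov property, we may restart from this endpoint.

**Phase 2: leaving $A=0$.** We work in $\{A<2,\ B>0,\ C>0\}$, and claim that the times with $A=0$ form a null set.

At almost all such times $A'=0$. The drift of $F$ is at least $\varepsilon$, so $(x^-+y^-)'<0$ at almost all of them, which forces $x<0$ or $y<0$. By symmetry, we consider only $x<0$. Then $y>0$.

In this region the drift of $A+s$ is at least $\varepsilon$. To see this, write the change of $A+s$ as a sum over positions in the word. Modifications contribute nothing. At a given position, pair the word containing $+V$ with the word containing $-V$, where $V\in\{A,B,C\}$. The accepted offspring in Phase 2 form an upward closed set. By Lemma 1(a), the first word is accepted whenever the second is, so each pair contributes a nonnegative amount. Now take $V=A$ in the last position, with all earlier operations equal to $+C$. The addition is accepted, while the removal fails or is rejected. Given $K$, this pair contributes $9^{-K}$.

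Hence $s'>0$, and therefore $s>0$, at almost all times with $A=0$ and $x<0$.

On $\{x<0,\ s>0\}$ the selection rule agrees with $D_A+D_B\ge0$. By Eq. (2) and $\mathbb Er<\infty$, there is a constant $L$ such that the drift of $A$ is at least $g/4$ when the unscaled count satisfies $A\ge L$. Put $H=6\mathbb E[r]/\varepsilon$ and define a convex function by

$$\psi(a+1)-\psi(a)=H^{\min\{a,L\}-L}.$$

For $A\ge L$, convexity shows that $\psi(A)$ has drift at least $g/4$. For $A<L$, its drift is at least

$$\varepsilon H^{A-L}-3\mathbb E[r]\,H^{A-1-L}\ge\tfrac\varepsilon2H^{-L}.$$

Since $\psi(A)-A$ is bounded, Lemma 2(a) gives $A'>0$ almost everywhere on $\{x<0,\ s>0\}$. This proves the claim.

**Phase 2: reaching the corner.** Where $A>0$, the algorithm agrees with the corner chain. The following three cases apply to the fluid paths of both processes.

(1) If $x<0$, the rule is $\Delta_A+\Delta_B\ge0$ together with $s+\Delta_S\ge0$. The second condition only excludes moves that lower $s$. By Eq. (2), $s'\ge g/6$, so $s>0$ at almost all these times. The velocity is therefore $g(\frac12,\frac12,-\frac13)$.

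(2) If $x>0$ and $y>0$, the rule is $\Delta_A\ge0$, and the velocity is $h(1,-\frac14,-\frac14)$.

(3) If $x=0$ and $y>0$, cases (1) and (2) keep $x$ at $0$ for as long as $y>0$. Near these points the process agrees with the edge chain. The fluid paths of that chain have $x'=g/2$ for $x<0$ and $x'=-h/4$ for $x>0$, so Lemma 2(b) applies. Acceptance in the edge chain does not depend on $\Delta_C$, and $x$ has stationary drift zero. By Eq. (1), the velocity is $(v_1,0,-v_1/3)$.

The remaining cases with $(x,y)\neq(0,0)$ are mirror images of these. Thus $x^++y^+$ decreases at rate at least $\min\{g/3,h/2,v_1/3\}$ whenever $(x,y)\ne(0,0)$. It follows that $(x,y)$ reaches the origin in bounded time and stays there. Lemma 2(b) now applies to the corner chain, and the velocity at the origin is $(v_2,0,0)$.

By symmetry, suppose that Phase 2 starts from $(-\delta,\delta)$. The path reaches $(0,\delta/3)$ in time $2\delta/g$, and the origin in a further time $\delta/v_1$. Each of these stages raises $A$ by $\delta$. Since $\delta\le1/2$, we still have $A<2$. The path then moves at speed $v_2$ until $A=2$, which happens at total time $\tau$.

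Every optimum has at least $2m$ blocks of type $A$. Also, $d_2=O(\eta m)$ at rescaled time $\tau-\eta$, with probability tending to one. As in Phase 1, we conclude that $T/m\to\tau$ in probability.

Finally, the rescaled initial solution converges to the uniform distribution on the cube. Moreover, $T$ is stochastically dominated by a sum of $5m$ independent geometric variables with parameter $\varepsilon$, so $T/m$ is uniformly integrable. Both conclusions follow. ∎

### 4.2 Local Mutation

For $K=1$, the constant of Theorem 2 reduces to a single stationary probability.

**Theorem 3.** *With local mutation, the (1+1)-ENAS algorithm on UNIFORM has $\mathbb E[T]=(\kappa_{\rm loc}+o(1))n$, where*

$$\kappa_{\rm loc}=\frac{147}{136}+\frac{405}{16(17-6P_0)}$$

*and $P_0$ is the stationary probability of $s=0$ in the corner chain. Moreover, $2/21\le P_0\le8/33$, and hence $2.62<\kappa_{\rm loc}<2.71$.*

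The proof uses balance equations for five classes of corner states:

$$\begin{gathered}\mathcal I:\ x,y>0;\qquad\mathcal E:\ \min\{x,y\}=0<s;\qquad\mathcal O:\ x=y=0;\\ \mathcal W:\ \min\{x,y\}<0<s;\qquad\mathcal V:\ \min\{x,y\}<0=s.\end{gathered}$$

*Proof of Theorem 3.* Here $g=1/3$, $p=1/9$ and $q=1/18$, so $\gamma=0$. Type $B$ receives two thirds of the growth of $S$ while $B<1$, and one third afterwards. Thus

$$\delta=\tfrac13(u_B-2u_C)^++\tfrac16(2u_C-u_B)^+,\qquad\mathbb E[\delta]=\tfrac13\cdot\tfrac1{12}+\tfrac16\cdot\tfrac7{12}=\tfrac18 .$$

Below, transition weights and drifts are given in units of $1/18$.

The edge chain moves up with weight $3+1_{\{x<0\}}$ and down with weight $1+3\cdot1_{\{x>0\}}$. Its stationary law is proportional to $(3/4)^x$ for $x\ge0$ and to $4^x$ for $x<0$, so $P(x<0)=1/13$. The drift of $A$ is $4-1_{\{x<0\}}$, which gives $v_1=17/78$. By Eq. (3),

$$4\kappa_{\rm loc}=3+\frac18\Big(6+\frac{78}{17}\Big)+\frac5{4v_2}=\frac{147}{34}+\frac5{4v_2}.\tag{6}$$

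The corner chain has the following moves and their mirror images:

- $x\to x+1$, with weight $2+1_{\{x<0\}}$;
- $x\to x-1$, with weight $(1+2\cdot1_{\{x>0\}})1_{\{s>0\}}$;
- $(x,y)\to(x-1,y+1)$, with weight $1_{\{x>0\}}$.

The count $A$ rises with weight $2+2\cdot1_{\{s>0\}}$ and falls with weight $1_{\{\min\{x,y\}<0\}}$. We obtain these drifts:

| | $\mathcal I$ | $\mathcal E$ | $\mathcal O$ | $\mathcal W$ | $\mathcal V$ |
|---|---|---|---|---|---|
| $A$ | 4 | 4 | 2 | 3 | 1 |
| $s$ | −2 | 0 | 4 | 1 | 5 |
| $x^-+y^-$ | 0 | 1 | 0 | −3 | −4 |

The first row, plus $\frac19$ of the second, minus $\frac29$ of the third, equals $\frac{34}9-\frac43 1_{\{s=0\}}$. The last two rows have stationary mean zero. Hence $v_2=(17-6P_0)/81$, and Eq. (6) gives the stated formula.

It remains to bound $P_0$. Let $\pi$ be the stationary law, and put $Q=\pi(\mathcal W)+\pi(\mathcal V)$. The last two rows and the total mass give

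$$\pi(\mathcal I)=2P_0+\tfrac12Q,\qquad\pi(\mathcal E)=3Q+\pi(\mathcal V),\qquad3P_0+\tfrac92Q=1.\tag{7}$$

Let $P_1=\pi(s=1)$. Balancing the flow between $s=0$ and $s=1$ gives $4P_1=4P_0+\pi(\mathcal V)$. Thus $P_0\le P_1\le\pi(\mathcal E)+\pi(\mathcal W)=4Q$, and Eq. (7) yields $P_0\le8/33$.

Let $E_1=\pi(1,0)+\pi(0,1)\le P_1$. The flow between $s=1$ and $s=2$ gives $6\pi(1,1)\le5P_1-E_1$. The flow into $\mathcal I$ is $3\pi(\mathcal E)-E_1$, and the flow out is at most $4\pi(\mathcal I)+4\pi(1,1)$. Therefore

$$3\pi(\mathcal E)\le4\pi(\mathcal I)+\tfrac{11}3P_1 .$$

Substituting Eq. (7) and the value of $P_1$ gives $Q\le\frac53P_0$, and hence $P_0\ge2/21$. ∎

### 4.3 Global Mutation

We now show that global mutation has a strictly smaller leading constant.

**Theorem 4.** *With global mutation, the (1+1)-ENAS algorithm on UNIFORM has $\mathbb E[T]=(\kappa_{\rm glob}+o(1))n$, where $1.65<\kappa_{\rm glob}<2.44$. For all sufficiently large $n$, it therefore needs at least $0.18n$ fewer generations in expectation than with local mutation.*

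The fluid path begins and ends Phase 2 with $s=0$. We may thus add any multiple of $s$ to $A$ when measuring progress. Lemma 4, proved in the Appendix, gives a suitable choice.

**Lemma 4.** *With global mutation, $A+\frac59s$ has drift at least $\frac29$ in every state of the corner chain.*

*Proof of Theorem 4.* We have $P(K=k)=1/(e\,(k-1)!)$. We first estimate $g$, $\gamma$, $g_0$ and $h$.

By Eq. (4), the values of $\mathbb E[\Delta_S^+\mid K=k]$ for $k=1,\dots,6$ are $\frac13,\frac49,\frac59,\frac{52}{81},\frac{175}{243},\frac{64}{81}$, and the later values are at most $k/3$. Hence $1.199<eg<1.204$, and $0.44<g<0.443$.

The symmetry $(a,b,-b)\mapsto(-a,b,-b)$ gives

$$p=\sum_{a>0}\ \sum_{-a\le b<a}a\,P\big(\Delta=(a,b,-b)\big).$$

Given $K=1,2,3$, this sum equals

$$\frac2{18},\qquad\frac{8+8+2\cdot4}{18^2},\qquad\frac{84+180+2(36+48+36)+3\cdot8}{18^3}.$$

Thus $ep\ge56/243$, and $\gamma\le\frac13-\frac{56}{243\cdot1.204}<\frac17$.

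In the floor chain, failures can only lower $D_S$, so $g_0\le g$. If every operation $A\to B$ and $A\to C$ failed, the effects on $S$ would be $1,-1,0$ with probabilities $\frac29,\frac13,\frac49$. The expected positive parts of their sums are $\frac29,\frac8{27},\frac{28}{81}$ for $k=1,2,3$. Hence $g_0\ge56/(81e)>1/4$.

The values of $\mathbb E[\Delta_A^+\mid K=k]$ are $\frac29,\frac{28}{81},\frac{106}{243}$ for $k=1,2,3$. They are at most $\sqrt k/3$ in general, by symmetry and the Cauchy–Schwarz inequality. Hence $h<0.345$.

Now $\mathbb E[\sigma]=1$ and $\mathbb E[\sigma^2]=7/6$. Integrating over $\alpha$ gives

$$\mathbb E[\sigma_0]=\tfrac\gamma2\mathbb E[\sigma^2]=\tfrac{7\gamma}{12}\le\tfrac1{12},\qquad\mathbb E[\gamma\sigma_1]=\gamma\big(1-\tfrac{7\gamma}{12}\big)\le\tfrac{11}{84}.$$

In Phase 2, the fluid value of $A+\frac59s$ rises by $2-\alpha+\gamma\sigma_1$. Since $A>0$ at almost all times, Lemmas 2(a) and 4 show that it rises at rate at least $2/9$. Therefore

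$$4\kappa_{\rm glob}\le\frac{11}{12}\cdot\frac1{0.44}+\frac1{12}\cdot4+\frac92\Big(\frac32+\frac{11}{84}\Big)<9.76 .$$

For the lower bound, Phase 1 lasts at least $\sigma/g$, and $A'\le h$ almost everywhere in Phase 2. Thus $4\kappa_{\rm glob}\ge1/0.443+1.5/0.345>6.6$. The comparison with local mutation follows from Theorem 3. ∎

## 5 Conclusion

We determined the order of the expected runtime of the (1+1)-ENAS algorithm on UNIFORM for every distribution of the mutation strength. For every fixed distribution with linear runtime, we also determined the leading constant and the limit law. Local and global mutation have the same order of runtime, but global mutation is faster by a constant factor, and sufficiently heavy tails make the runtime sublinear.

The leading constants are exact in terms of stationary distributions, but we have bounded them numerically rather than found closed forms. Our runtime counts fitness evaluations, and UNIFORM does not penalize redundant blocks. Future work could study how much of the benefit of strong mutation remains when the size of an architecture carries a cost.

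## References

[Dai, 1995] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability*, 5(1):49–77, 1995.

[Doerr *et al.*, 2017] B. Doerr, H. P. Le, R. Makhmara, and T. D. Nguyen. Fast genetic algorithms. In *GECCO*, 2017.

[Doerr *et al.*, 2024] C. Doerr, D. A. Janett, and J. Lengler. Tight runtime bounds for static unary unbiased evolutionary algorithms on linear functions. *Algorithmica*, 86(10):3115–3152, 2024.

[Elsken *et al.*, 2019] T. Elsken, J. H. Metzen, and F. Hutter. Neural architecture search: A survey. *Journal of Machine Learning Research*, 20(55):1–21, 2019.

[Fayolle *et al.*, 1995] G. Fayolle, V. A. Malyshev, and M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[Fischer *et al.*, 2023] P. Fischer, E. L. Larsen, and C. Witt. First steps towards a runtime analysis of neuroevolution. In *FOGA*, 2023.

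[Harder *et al.*, 2023] J. Gadea Harder, T. Kötzing, X. Li, and A. Radhakrishnan. Run time bounds for integer-valued OneMax functions. arXiv:2307.11855, 2023.

[He and Yao, 2001] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85, 2001.

[Lv *et al.*, 2024a] Z. Lv, C. Qian, and Y. Sun. A first step towards runtime analysis of evolutionary neural architecture search. arXiv:2401.11712, 2024.

[Lv *et al.*, 2024b] Z. Lv *et al.* Runtime analysis of population-based evolutionary neural architecture search for a binary classification problem. In *GECCO*, 2024.

[Lv *et al.*, 2025] Z. Lv, C. Qian, Y. Liu, J. Fan, and Y. Sun. Runtime analysis of evolutionary NAS for multiclass classification. In *ICML*, PMLR 267:41648–41666, 2025.

## 6 Appendix

We give the two deferred proofs.

*Proof of Lemma 2.* It suffices to consider a time interval $[t_1,t_2]$ with rational endpoints on which the path stays in an open set $U'$ with compact closure in $U$. Countably many sets $U'$ suffice. The exceptional events below are open sets of paths, so upper bounds on their probabilities pass to the limit by the portmanteau theorem.

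(a) Subtract the accumulated drift from the function to obtain a martingale. Split its increments according to whether $r\le R$. Over $O(m)$ steps, the first part has expected maximum $O(R\sqrt m)$ by Doob's inequality. The second has expected maximum $O(m\,\mathbb E[r;r>R])$. Letting $m$ and then $R$ grow shows that the martingale is $o(m)$ in probability. The bounded function vanishes under rescaling. So, for each $\theta>0$, the probability of staying in $U'$ while $\Phi$ gains less than $c(t_2-t_1)-\theta$ tends to zero.

(b) Start the chain from $z$ and use $\|z\|$ as the scale. By compactness of the unit sphere and the hypothesis, $Z_{\lceil t_0\|z\|\rceil}/\|z\|\to0$ in probability as $\|z\|\to\infty$. Averages of independent copies of $r$ are uniformly integrable, so the convergence also holds in mean. Outside a finite set $\Gamma\ni0$, we therefore have

$$\mathbb E_z\big\|Z_{\lceil t_0\|z\|\rceil}\big\|\le\|z\|/2 .$$

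Iterating, the mean time to reach $\Gamma$ is at most $2(t_0+1)\|z\|$. Steps are integrable, so the return times to $\Gamma$ have finite means. The irreducible chain is thus positive recurrent, and its mean time to reach $0$ is $O(1+\|z\|)$.

From generation $\lfloor mt_1\rfloor$, run the chain alongside the given process with the same words. Since $\mathbb Er<\infty$, the largest of $O(m)$ copies of $r$ is $o(m)$ in probability. With probability tending to one, the two therefore coincide until $t_2$ or until the process leaves $U'$.

If $\|Z\|<\eta m$ at the start, Markov's inequality shows that the chain reaches $0$ within $\sqrt\eta\,m$ steps, except with probability $O(\sqrt\eta)+o(1)$. During these steps it moves by $O(\sqrt\eta\,m)$, by the law of large numbers. From then on, the ergodic theorem shows that its average step converges to the stationary drift $v$.

Fix $\theta>0$ and let $\eta$ be small. The event that the path stays in $U'$, has $\|Z(t_1)\|<\eta$, and has displacement farther than $\theta$ from $v(t_2-t_1)$ thus has limiting probability $O(\sqrt\eta)$. Letting $\eta\to0$ and then $\theta\to0$ completes the proof. ∎

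*Proof of Lemma 4.* We express the drift as a sum of nonnegative terms by isolating one operation, as in Stein's method, and then retain finitely many terms.

Fix a state $z=(x,y)$. Let $\chi(w)$ indicate that displacement $w$ is accepted from $z$, and let $e_A,e_B,e_C$ be the unit vectors. Pairing each operation with its inverse shows that the drift of $A+\frac59s$ equals

$$\frac1{81}\sum_{k\ge1}k\,P(K=k)\,\mathbb E[\Psi(W_{k-1})],\tag{8}$$

where

$$\begin{aligned}\Psi(w)={}&9\big[\chi(w+e_A)-\chi(w-e_A)\big]+5\sum_{V\in\{B,C\}}\big[\chi(w+e_V)-\chi(w-e_V)\big]\\&+2\sum_{V\in\{B,C\}}\big[\chi(w+e_A-e_V)-\chi(w-e_A+e_V)\big].\end{aligned}$$

For $w=(a,b,c)$, let $\tilde z=(\tilde x,\tilde y)=(x+b,y+c)$. The change of $F$ caused by $w$ is $\varphi=a-u$, where $u=\tilde x^-+\tilde y^--x^--y^-$. The acceptance rule gives the following values of $\Psi(w)$, in terms of the classes of Section 4.2. All other values are zero, so $\Psi\ge0$.

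| $\tilde z$ | $\mathcal I$ | $\mathcal E$ | $\mathcal W$ | $\mathcal O$ | $\mathcal V$ | $\tilde x+\tilde y=-1$ |
|---|---|---|---|---|---|---|
| $\varphi=-1$ | 13 | 11 | 16 | 9 | 14 | 5 |
| $\varphi=0$ | 13 | 18 | 16 | 19 | 17 | 8 |
| $\varphi\ge1$ | 0 | 0 | 0 | 6 | 6 | 6 |

Let $N_k(w)=18^kP(W_k=w)$. These counts are invariant under negation and permutation, and $N_2,N_3$ are convolution powers of $N_1$. On the orbits listed below, put

$$\omega=\big\lfloor216N_0+24N_1+N_2+\tfrac2{81}N_3\big\rfloor ,$$

and put $\omega=0$ elsewhere.

| $w$ | $N_0$ | $N_1$ | $N_2$ | $N_3$ | $\omega$ |
|---|---|---|---|---|---|
| $(0,0,0)$ | 1 | 0 | 30 | 156 | 249 |
| $(1,0,0)$ | 0 | 2 | 8 | 180 | 60 |
| $(1,-1,0)$ | 0 | 1 | 10 | 135 | 37 |
| $(2,0,0)$ | 0 | 0 | 4 | 48 | 5 |
| $(1,1,0)$ | 0 | 0 | 8 | 72 | 9 |
| $(1,1,-1)$ | 0 | 0 | 8 | 84 | 10 |
| $(2,-1,0)$ | 0 | 0 | 4 | 54 | 5 |
| $(2,-1,-1)$ | 0 | 0 | 2 | 54 | 3 |

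Keeping only $k\le4$ in Eq. (8), the drift is at least $\sum_w\omega(w)\Psi(w)/(81\cdot216e)$. Since $\frac29\cdot81\cdot216e=3888e<10569$, it suffices to prove

$$\sum_w\omega(w)\Psi(w)\ge10569 .\tag{9}$$

By symmetry, assume $x\le y$. For each $(b,c)$, the next table gives the minimum of $\sum_a\omega(a,b,c)\Psi(a,b,c)$ over all $z$ in a class. For instance, if $z\in\mathcal V$ and $(b,c)=(-1,0)$, then $u=1$ and $\tilde x+\tilde y=-1$, so the entry is $5\cdot60+8\cdot37+6\cdot5=626$.

| $(b,c)$ | $z\in\mathcal O$ | $z\in\mathcal E$ | $z\in\mathcal W$ | $z\in\mathcal V$ | $z\in\mathcal I$ |
|---|---|---|---|---|---|
| $(0,0)$ | 5661 | 5142 | 4944 | 5463 | 4017 |
| $(1,0)$ | 1487 | 1261 | 672 | 672 | 1261 |
| $(0,1)$ | 1487 | 1487 | 1552 | 1552 | 1261 |
| $(-1,0)$ | 626 | 1499 | 1499 | 626 | 897 |
| $(0,-1)$ | 626 | 1179 | 1104 | 777 | 897 |
| $(1,-1)$ | 688 | 611 | 160 | 452 | 611 |
| $(-1,1)$ | 688 | 752 | 752 | 688 | 611 |
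| Sum | 11263 | 11931 | 10683 | 10230 | 9555 |

This proves Eq. (9) for $\mathcal O$, $\mathcal E$ and $\mathcal W$. The other two classes need further terms.

(1) If $z\in\mathcal V$, the pairs $(1,1)$ and $(0,2)$ add at least $208$ and $160$. The total is at least $10598$.

(2) If $z\in\mathcal I$, the pairs $(1,1)$ and $(-1,-1)$ add at least $247$ and $117$. The pairs $(2,0)$, $(-2,0)$, $(2,-1)$ and $(-2,1)$ add at least $130$, $65$, $104$ and $65$, and so do their mirror images. The total is at least $10647$.

Thus Eq. (9) holds in every state. ∎
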